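# How Many Shops Does Multi-shop Ski Rental with Machine Learned Advice Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-shop ski rental* (MSSR), a skier commits to one of $n$ shops and then decides when to buy. The learning-augmented algorithms of Wang, Li and Wang let the prediction determine the shop, and randomize at most the buying time. We determine how much is gained by randomizing over more shops, in continuous time and in the worst case over prices. For $0<\varepsilon,\delta\le1$, we prove that $\Theta(\delta^{-1/2}\log(2+\delta/\varepsilon))$ shops per prediction are necessary and sufficient to match any algorithm's consistency within a factor $1+\varepsilon$ and its robustness within a factor $1+\delta$. This number is asymptotic to $\ln(\delta/\varepsilon)/\sqrt{12\delta}$ as $\delta\to0$ and $\delta/\varepsilon\to\infty$. If consistency must be kept exactly, using $k$ of the $n$ shops, for $4\le k\le n$, costs a factor $\Theta(n/k)$ in robustness. Without predictions, using $k$ shops costs a factor $1+(\pi^2/24+o(1))/k^2$ in the competitive ratio.

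## 1 Introduction

A customer who does not know how long she will need a resource must choose between renting and buying it. Often she must also choose a vendor, and the vendor with the lowest rent need not have the lowest buying price. She can hedge the first choice by randomizing the buying time [3], and the second by randomizing the vendor [2]. A machine learned (ML) prediction can guide both choices.

**The number of shops.** Wang, Li and Wang [1] introduced ML advice to MSSR. They design algorithms for two shops and extend them to $n$ shops by keeping only the two extreme ones, which are all that the offline optimum uses. Once the prediction is known, their choice of shop is deterministic. We ask how far such algorithms can be improved by drawing the shop from a longer list, and how long the list must be before little improvement remains.

**Consistency, Robustness and Width.** Following [4, 5], an algorithm is *$\alpha$-consistent* if its expected cost is at most $\alpha\,\mathrm{OPT}$ when the prediction is correct. It is *$\beta$-robust* if its expected cost is always at most $\beta\,\mathrm{OPT}$. We say it has *width $k$* if, for each prediction, at most $k$ shops have positive probability. These shops may depend on the prices and the prediction. All algorithms in [1] have width one.

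Let $K(\varepsilon,\delta)$ be the least $k$ such that, in every market, every $\alpha$-consistent and $\beta$-robust algorithm can be replaced by a width-$k$ algorithm that is $(1+\varepsilon)\alpha$-consistent and $(1+\delta)\beta$-robust. Let $K_0(\delta)$ be the analogous number for matching a competitive ratio within $1+\delta$ without predictions.

**Main Results.** All results are for continuous time and are worst-case over prices.

- Without predictions, $K_0(\delta)=(1+o(1))\,\pi/\sqrt{24\delta}$ as $\delta\to0$ (Section 2.2).
- At exact consistency, width $k$ costs a factor $\Theta(n/k)$ in robustness, for $4\le k\le n$. The lower bound holds for all $k\ge1$ (Section 3.1).
- We determine $K(\varepsilon,\delta)$ up to absolute constants for all $0<\varepsilon\le1$ and $\delta>0$. We also find its leading constant when $\delta\to0$ and $\delta/\varepsilon\to\infty$ (Section 3.2).
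- The same width is needed for $m$ predictions under the error measure of [1]. Under the stronger consistency requirement of [8], our upper bound for $\delta\le1$ grows by a factor $O(m)$ (Section 4).

Complete proofs are in the appendix.

**Related Work.** The closest work besides [1] is that of Ai et al. [2], who compute the optimal randomized strategy for MSSR without predictions. Their strategy keeps the competitive constraint tight and orders shops by the ratio of buying price to rent. Our Lemma 1 recasts this structure in new coordinates. For one shop, optimal consistency–robustness trade-offs appear in [5, 6], and prediction-specific ones in [7]. Multi-option and multislope ski rental [9, 10] allow the skier to change options over time. We know of no earlier tight bounds on the number of shops needed for approximate optimality, with or without predictions.

Costs are linear in prices, so an approximate convex Pareto set [11] of the shops gives an approximate algorithm. The size of such a set can grow with the spread of the prices, whereas $K$ and $K_0$ are independent of the prices and of $n$. Similar questions are studied for auction menus [12] and random bits [13]. We borrow the cube-root estimate from polygonal approximation [14], averaging over shifted vertices from Sas [15], and the Shapley–Folkman rounding argument [16].

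## 2 Preliminaries

A *market* is a finite set of shops with rents $r_i>0$ and buying prices $b_i>0$. For a season of length $x$, the offline cost is $\mathrm{OPT}(x)=\min\{r_{\min}x,b_{\min}\}$. A *plan* $(i,t)$ rents at shop $i$ until time $t$ and buys there if the season continues. It costs
$$r_i\min\{x,t\}+b_i\mathbf 1[t<x].$$
Time is continuous, as in [2]. The model of [1] restricts $t$ and $x$ to integers.

For a finite measure $\mu$ on plans, let $C_\mu(x)$ be the integral of this cost. The *rate* of $\mu$ is $\int r_i\,d\mu$. A *strategy* is such a measure of mass one, and it is *$\beta$-competitive* if $C_\mu\le\beta\,\mathrm{OPT}$. An *algorithm* assigns a strategy to each prediction $y>0$ of $x$.

### 2.1 Three Tools

We index plans by the rate that is still being paid when they buy. A *profile* of length $\rho$ assigns a distribution $p(s)$ over shops to each $s\in[0,\rho]$. Put
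$$A(s)=\sum_i \frac{p_i(s)}{r_i},\qquad B(s)=\sum_i \frac{p_i(s)b_i}{r_i}.$$
The *mass* of the profile is $\int_0^\rho A$. For $R>\rho$, its *$R$-cost* is $\int_0^\rho B(s)\frac{R}{R-s}\,ds$.

**Lemma 1.** *(a) If $\mu\neq0$ has rate $\rho$ and $C_\mu(x)\le\min\{Rx,T\}$ for all $x$, then $\rho<R$. Moreover, some profile of length $\rho$ on the same shops has the same mass and $R$-cost at most $T$.*

*(b) A profile of length $\rho<R$ and $R$-cost $T$ yields a measure on the same shops with the same mass, rate $\rho$, and cost $\min\{Rx,T\}$.*

The next lemma reduces the number of shops.

**Lemma 2.** *Let $0<\varepsilon\le\delta\le1$ and suppose $C_\mu(x)\le\min\{Rx,T\}$ for all $x$. There is a measure $\mu'$ with the same mass and rate, using at most $N(\varepsilon,\delta)$ shops, such that $C_{\mu'}(x)\le\min\{(1+\delta)Rx,(1+\varepsilon)T\}$. Here*
$$N(\varepsilon,\delta)\le\big(1+O(\delta^{1/4})\big)\frac{\ln(\delta/\varepsilon)}{\sqrt{12\delta}}+O(\delta^{-1/2}),\qquad N(\delta,\delta)\le\frac{\pi}{\sqrt{24\delta}}+O\Big(\delta^{-1/4}\ln\frac2\delta\Big).$$

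Our hard markets come from convex functions. Let $\mathcal L$ be a finite nonempty set of lines $\ell(z)=P-Q(1+z)$ with $P>Q>0$. For $S\subseteq\mathcal L$, define
$$f_S=\max\Big\{0,\max_{\ell\in S}\ell\Big\},\qquad \Gamma(S)=\int_0^\infty\frac{f_S(z)}{(1+z)^2}\,dz .$$
Let $P(z),Q(z)$ be the coefficients of the line attaining $f_{\mathcal L}(z)$, with both set to zero where $f_{\mathcal L}=0$. Put
$$M=\int_0^\infty\frac{P(z)}{(1+z)^2}\,dz,\qquad Z=\int_0^\infty\frac{Q(z)}{1+z}\,dz .$$
Then $M=Z+\Gamma(\mathcal L)$. Also $Z\le f_{\mathcal L}(0)$, because $Q=-f_{\mathcal L}'$.

**Lemma 3.** *(a) There is a market with $|\mathcal L|+1$ shops, and an $\alpha$-consistent, $\beta$-robust algorithm for it, with the following property. If a width-$k$ algorithm is $(1+\varepsilon)\alpha$-consistent and $(1+\delta)\beta$-robust, where $\varepsilon\ge0$ and $\delta>-1$, then some $S\subseteq\mathcal L$ with $|S|\le k$ satisfies*
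$$\Gamma(\mathcal L)-\varepsilon Z\le(1+\delta)\Gamma(S).\tag{1}$$

*(b) If $\delta>0$ and $K_0(\delta)\le k$, then some $S\subseteq\mathcal L$ with $|S|\le k$ satisfies $\Gamma(\mathcal L)-\Gamma(S)\le\delta M$.*

### 2.2 The Number of Shops Needed without Predictions

**Theorem 1.** *As $\delta\to0$, $K_0(\delta)=(1+o(1))\,\pi/\sqrt{24\delta}$. Equivalently, restricting a strategy to the best $k$ shops multiplies the optimal competitive ratio by $1+(\pi^2/24+o(1))/k^2$ in the worst case.*

*Proof sketch of Theorem 1.* Lemma 2 gives the upper bound. For the lower bound, we apply Lemma 3 to the tangents of a function with second derivative $z^{-3/2}/(1+z)$. Both bounds reduce to $\int_0^\infty dz/(\sqrt z(1+z))=\pi$.

## 3 The Number of Shops Needed with a Single ML Prediction

We begin with exact consistency and then allow slack in both guarantees.

### 3.1 A Simple Market in Which Few Shops Fail

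**Theorem 2.** *For every $n\ge2$ there is a market with $n$ shops, and an $\alpha$-consistent, $\beta$-robust algorithm for it, such that every $\alpha$-consistent algorithm of width $k$ has robustness at least $\frac{n-1}{16k}\beta$.*

*Conversely, let $4\le k\le n$. In any market with $n$ shops, any $\alpha$-consistent, $\beta$-robust algorithm can be replaced by an $\alpha$-consistent, $\frac{n}{k-3}\beta$-robust algorithm of width $k$.*

*Proof sketch of Theorem 2.* For $a=1,\frac12,\frac14,\dots$, take a shop with buying price $1/(1+2a)$ and rent proportional to $a^2/(1+2a)$. These shops correspond to tangents of $1/z$. Each contributes a constant to $\Gamma$, so $k$ of them recover only an $O(k/n)$ fraction of it. The converse follows by taking a vertex of a suitable polytope.

**Remark 1.** With $k=1$, the lower bound covers every rule that selects a shop from the prediction, with any distribution of buying times. At a prescribed consistency, the whole class of algorithms used in [1] can therefore be a factor $\Omega(n)$ from optimal robustness. This happens even when all buying prices are within a factor $3$ of each other.

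### 3.2 Tight Bounds with Slack in Consistency and Robustness

**Theorem 3.** *For $0<\varepsilon\le1$, with absolute implied constants,*
$$K(\varepsilon,\delta)=\begin{cases}\Theta\big(\delta^{-1/2}\log(2+\delta/\varepsilon)\big),&0<\delta\le1,\\[2pt] \Theta\big(1+\delta^{-1}\log(1/\varepsilon)\big),&\delta\ge1.\end{cases}$$
*If $\delta\to0$ and $\delta/\varepsilon\to\infty$, then*
$$K(\varepsilon,\delta)=(1+o(1))\frac{\ln(\delta/\varepsilon)}{\sqrt{12\delta}}.$$

*Proof sketch of Theorem 3.* Split a strategy at the prediction $y$. We compress the plans that buy before $y$ using Lemma 2 with accuracy $(\varepsilon,\delta)$. The other plans affect consistency only through their rate, which Lemma 2 preserves, so accuracy $(\delta,\delta)$ suffices for them. For the lower bound we use tangents of $1/z$ over about $\ln(\delta/\varepsilon)$ scales, each of which requires about $1/\sqrt{12\delta}$ shops.

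**Remark 2.** Precision in robustness costs polynomially many shops, while further precision in consistency costs only logarithmically many. The logarithm remains even if robustness may be lost by any fixed factor.

## 4 The Number of Shops Needed with Multiple ML Predictions

Suppose the algorithm receives predictions $y_1,\dots,y_m$. The error in [1] is $\max_j|y_j-x|$, so consistency is required when *all* predictions are correct. In [8], it is required when *any* prediction is correct.

**Theorem 4.** *Let $0<\varepsilon,\delta\le1$. Under the first requirement, the width needed to match consistency within $1+\varepsilon$ and robustness within $1+\delta$ equals $K(\varepsilon,\delta)$ for every $m$. Under the second, it is at least $K_0(\delta)$ and at most $O(m\,\delta^{-1/2}\log(2+\delta/\varepsilon))$.*

**Remark 3.** Under the second requirement, the bounds match up to constants when $m$ is fixed and $\varepsilon\ge\delta$. We do not claim that they are tight in general.

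## 5 Conclusions

Randomizing the shop can improve the robustness of learning-augmented MSSR algorithms by an unbounded factor at the same consistency. We have determined how many shops are needed to obtain this improvement to any given accuracy. It remains open how the answer depends on $m$ when only one prediction need be correct, and how many shops are needed if a single list must serve all predictions.

## Broader Impact

This work is theoretical. It bounds the number of vendors that a randomized purchasing policy must consider. Its guarantees concern expected cost, and an individual run can cost much more.

## References

[1] S. Wang, J. Li, S. Wang. Online algorithms for multi-shop ski rental with machine learned advice. NeurIPS, 2020.

[2] L. Ai, X. Wu, L. Huang, L. Huang, P. Tang, J. Li. The multi-shop ski rental problem. SIGMETRICS, 2014.

[3] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

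[4] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.

[5] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.

[6] A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS, 2020.

[7] S. Li, N. Christianson, T. Li. Prediction-specific design of learning-augmented algorithms. arXiv:2510.14887, 2025.

[8] S. Gollapudi, D. Panigrahi. Online algorithms for rent-or-buy with expert advice. ICML, 2019.

[9] Y. Shin, C. Lee, G. Lee, H.-C. An. Improved learning-augmented algorithms for the multi-option ski rental problem via best-possible competitive analysis. ICML, 2023.

[10] T. Meng. Multislope ski rental: the deterministic ratio tends to 4, and how fast. arXiv:2612.13287, 2026.

[11] I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. SODA, 2008.

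[12] M. Babaioff, Y. Gonczarowski, N. Nisan. The menu-size complexity of revenue approximation. STOC, 2017.

[13] R. Cosson, L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

[14] D. McClure, R. Vitale. Polygonal approximation of plane convex bodies. *J. Math. Anal. Appl.*, 1975.

[15] E. Sas. Über eine Extremumeigenschaft der Ellipsen. *Compositio Math.*, 1939.

[16] R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

## A Proof of Lemma 1

Given a profile and a function $t(s)$, place mass $p_i(s)\,ds/r_i$ on the plan $(i,t(s))$. The resulting measure has mass $\int A$, rate $\rho$, and cost
$$C(x)=\int_0^\rho\big(\min\{x,t(s)\}+B(s)\mathbf 1[t(s)<x]\big)\,ds.\tag{2}$$

**(a)** The cost is bounded, so buying times are finite almost everywhere. Let $t(s)$ be the nonincreasing quantile function of the buying time under the measure $r_i\,d\mu$. Let $p(s)$ be the conditional distribution of the shop under that measure, given buying time $t(s)$. This represents $\mu$ in the form above.

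Put $\Phi(s)=\int_s^\rho(t+B)$, so that $\Phi(0)=C(\infty)\le T$. Letting $x\downarrow t(s)$ in (2) gives
$$s\,t(s)+\Phi(s)\le R\,t(s)\qquad(0<s<\rho).$$
Since $\Phi(s)>0$, we have $\rho\le R$. Almost everywhere,
$$\Big(\frac{\Phi}{R-s}\Big)'=\frac{-t-B+\Phi/(R-s)}{R-s}\le-\frac{B}{R-s}.$$
Integrating yields $\int_0^\rho B\frac R{R-s}\,ds\le\Phi(0)\le T$. Because $B\ge\min_i b_i/r_i>0$, finiteness of this integral forces $\rho<R$.

**(b)** Take $t(s)=\int_s^\rho B(v)/(R-v)\,dv$, which is continuous and strictly decreasing. By (2), $C(t(s))=s\,t(s)+\Phi(s)$. This vanishes at $s=\rho$ and has derivative $st'-B=Rt'$. Hence $C(x)=Rx$ up to $x=t(0)=T/R$, and $C$ is constant afterwards. ∎

## B Proof of Lemma 2

Assume $\mu\ne0$, rescale time so that $R=1$, and take the profile from Lemma 1(a).

**Step 1: sorting.** Give shop $i$ an interval of length $\int p_i$, and arrange these intervals in decreasing order of $b_i/r_i$. The mass is unchanged. Each integral $\int_0^sB$ can only increase, and $\int_0^\rho B$ is unchanged. As $1/(1-s)$ is increasing, the $1$-cost does not increase. We may thus assume that each position $s$ has a single shop $i(s)$, that $B$ is a nonincreasing step function, and that
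$$\int_0^\rho B\,G'\le T,\qquad\text{where } G(s)=-\ln(1-s).$$

**Step 2: the available slack.** Define
$$c=1+\delta,\qquad z=\frac{s}{c-s},\qquad g(s)=\frac c{c-s}=1+z,\qquad H(s)=\int_0^sg.$$
The $c$-cost of a profile is $\int Bg$. We have $G(s)\ge\ln(1+z)$, and
$$G'-g=\frac{\delta s}{(1-s)(c-s)}\ge\frac{\delta s}{(c-s)^2}=\delta\frac{d}{ds}\big(z-\ln(1+z)\big).$$
Therefore
$$(1+\varepsilon)G(s)-H(s)\ \ge\ h(z):=\varepsilon\ln(1+z)+\delta\big(z-\ln(1+z)\big).\tag{3}$$

Let $\gamma=\delta^{1/4}$. Cut $[0,\rho]$ into blocks at the points where $z=\varepsilon(1+\gamma)^j$, $j=0,1,\dots$. Since $z\le1/\delta$, there are $J=O(\gamma^{-1}\ln(2/\varepsilon))$ blocks. Put $q_I=1$ for the first block. For every other block $I$, put
$$q_I=\Big\lceil |I|\sqrt{\frac{\max_Ig'}{24\min_Ih}}\ \Big\rceil .$$

**Step 3: sampling shops.** In a block $I=[a,b]$, take a uniformly shifted lattice with spacing $\Delta=|I|/q_I$. Let $F$ fix the points of $I$ and reflect points outside $I$ in the nearer endpoint. For $s\in I$, let $\phi(s)$ be the image under $F$ of the lattice point nearest to $s$. Replace the shop $i(s)$ by $i(\phi(s))$. Each outcome uses at most $q_I+1$ shops in $I$.

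For fixed $s$, the point $\phi(s)$ is distributed as $F(s+V)$, with $V$ uniform on $[-\Delta/2,\Delta/2]$. Its density at $s'\in I$ is $1/\Delta$ times the number of the quantities
$$|s-s'|,\qquad |s+s'-2a|,\qquad |s+s'-2b|$$
that are at most $\Delta/2$. This density is symmetric in $s$ and $s'$. It follows that the expected mass is unchanged and that the expected $c$-cost is $\int B\tilde g$, where $\tilde g(s)=\mathbb E\,g(F(s+V))$. Symmetry also gives $\int_I\tilde g=\int_Ig$ for each block.

We claim that
$$\int_0^s\tilde g\le(1+\varepsilon)G(s)\qquad(0\le s\le\rho).\tag{4}$$
In the first block this follows from $\tilde g\le1+\varepsilon$ and $s\le G(s)$.

In another block $I=[a,b]$, let $\hat H$ be the primitive of $g\circ F$ that agrees with $H$ on $I$. The function $\hat H-H(a)$ is odd about $a$ on $[a-\Delta/2,a+\Delta/2]$, so $\mathbb E\hat H(a+V)=H(a)$. The derivative of $\hat H$ is Lipschitz with constant $\max_Ig'$. Since $\mathbb EV=0$ and $\mathbb EV^2=\Delta^2/12$, for $s\in I$ we obtain
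$$\int_0^s\tilde g=\mathbb E\hat H(s+V)\le H(s)+\frac{\Delta^2}{24}\max_Ig'\le H(s)+\min_Ih .$$
Together with (3), this proves (4).

The function $B$ is a nonnegative combination of indicators of intervals $[0,s]$. Hence (4) bounds the expected $c$-cost by $(1+\varepsilon)\int BG'\le(1+\varepsilon)T$.

**Step 4: fixing the shifts.** In each block, the mean of the bounded random vector (mass, $c$-cost) is a convex combination of finitely many outcomes. Regard the coefficients as nonnegative variables. Require them to sum to one in each block, and require the total mass and total $c$-cost to equal their means.

This feasible system has $J+2$ equations, so it has a solution with at most $J+2$ nonzero variables. Each block uses at least one of them. The resulting mixed profile therefore uses at most
$$\sum_I(q_I+1)+2\max_I(q_I+1)\tag{5}$$
shops. Lemma 1(b), with $R=c$, turns it into the required measure $\mu'$.

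**Step 5: counting.** We have $g'=dz/ds=(1+z)^2/c$. Also $h'(z)=(\varepsilon+\delta z)/(1+z)$, which implies $h(\lambda z)\le\lambda^2h(z)$ for $\lambda\ge1$. So on each block after the first, both $g'$ and $h$ vary by a factor of at most $(1+\gamma)^2$. Consequently
$$q_I\le1+(1+\gamma)^2\sqrt{\frac c{24}}\int_{z(I)}\psi(z)\,dz,\qquad\text{where }\psi(z)=\frac1{(1+z)\sqrt{h(z)}}.$$
The inequalities $h(z)\ge\varepsilon z$ and $h(z)\ge\delta z^2/(2(1+z))$ give
$$\psi(z)\le\min\Big\{\frac1{\sqrt{\varepsilon z}},\ \frac{\sqrt{2/\delta}}{z\sqrt{1+z}}\Big\}.$$
The second bound shows that $\max_Iq_I=O(\delta^{-1/4})$. Thus (5) is at most
$$\frac{1+O(\delta^{1/4})}{\sqrt{24}}\int_0^\infty\psi+O\Big(\delta^{-1/4}\ln\frac2\varepsilon\Big).$$
Splitting the integral at $\varepsilon/\delta$ and $1$ gives $\int_0^\infty\psi\le\sqrt{2/\delta}\,(\ln(\delta/\varepsilon)+4)$. If $\varepsilon=\delta$, then $h(z)=\delta z$ and $\int_0^\infty\psi=\pi/\sqrt\delta$. Both bounds on $N$ follow on writing $\ln(2/\varepsilon)=\ln(\delta/\varepsilon)+\ln(2/\delta)$. ∎

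## C Proof of Lemma 3

For each line, create a shop with $(r,b)=(M/P,Q/P)$. All these buying prices are below $1$. At position $s=z/(1+z)$, use the shop whose line attains $f_{\mathcal L}(z)$, for as long as $f_{\mathcal L}(z)>0$. This profile has length less than $1$, mass $1$, and $1$-cost $Z/M$. By Lemma 1(b), there is a strategy $\mu^*$ with
$$C_{\mu^*}(x)=\min\{x,Z/M\}.$$

Now let $c=1+\delta$, and consider any strategy with cost at most $\min\{cx,T\}$. Lemma 1(a) and the substitution $s=cz/(1+z)$ give
$$1-T\le\int_0^\rho\Big(A-\frac{cB}{c-s}\Big)ds\le c\int_0^\infty\max_{i\text{ used}}\Big(\frac{1-b_i(1+z)}{r_i}\Big)_+\frac{dz}{(1+z)^2}.\tag{6}$$
The shop created from a line $\ell$ contributes $\ell_+/M$ to the maximum. A shop with buying price $1$ contributes zero.

**(a)** Put $\alpha=Z/(Mb_{\min})$. Choose $\beta\ge\max\{\alpha,1+1/b_{\min}\}$ so large that $1/\beta$ is below every rent, and add the shop $(1/\beta,1)$. Then $\mathrm{OPT}(x)=\min\{x/\beta,b_{\min}\}$.

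If $y\ge\beta b_{\min}$, use $\mu^*$, whose cost is $\min\{x,\alpha b_{\min}\}$. Otherwise, rent at the added shop and buy at time $\beta b_{\min}$. That plan is optimal up to its buying time and costs $b_{\min}+1$ afterwards. This algorithm is $\alpha$-consistent and $\beta$-robust.

Consider a width-$k$ algorithm as in the statement, and put $T=(1+\varepsilon)Z/M$. Its strategy for prediction $y$ has $C(x)\le cx$ for all $x$, and $C(y)\le T$. The latter implies $\Pr[t\ge y]\le\beta T/y$.

Replace each $t$ by $\min\{t,y\}$. Costs at $x\le y$ are unchanged, and later costs are at most $T+\beta T/y$. For large $y$, the new cost is therefore at most $\min\{cx,T+\beta T/y\}$. By (6),
$$1-T-\beta T/y\le \frac cM\max_{|S|\le k}\Gamma(S).$$
Letting $y\to\infty$ and using $M-Z=\Gamma(\mathcal L)$ proves (1).

**(b)** Instead add the two shops $(1/\beta,1)$ and $(r,Z/(M\beta))$, with $\beta$ and $r$ large. Then $\beta\,\mathrm{OPT}=C_{\mu^*}$, so some strategy of width $k$ costs at most $\min\{cx,cZ/M\}$. The second added shop contributes at most $1/r$ to the maximum in (6). Letting $r\to\infty$ gives (1) with $\varepsilon=\delta$. Thus
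$$\Gamma(\mathcal L)-\Gamma(S)\le\delta\big(Z+\Gamma(S)\big)\le\delta M.\qquad∎$$

Below we also use all tangents of a smooth strictly convex function over a bounded interval. Formally, we apply Lemma 3 to finite grids of tangents and let the mesh tend to zero. The quantities $\Gamma(\mathcal L)$, $M$ and $Z$ converge by bounded convergence. Our estimates of $\Gamma(S)$ hold for every set of at most $k$ tangents, so they apply to every grid.

## D Proof of Theorem 1

For the upper bound, apply Lemma 2 to a $\beta$-competitive strategy, with $R=\beta r_{\min}$, $T=\beta b_{\min}$ and $\varepsilon=\delta$.

For the lower bound, fix $D>1$ and put
$$\kappa(u)=\frac{u^{-3/2}}{1+u},\qquad f(z)=\int_{1/D}^D(u-z)_+\,\kappa(u)\,du,\qquad W=\int_{1/D}^D\frac{du}{\sqrt u\,(1+u)}.$$
Let $\mathcal L$ consist of the tangents of $f$ at $a\in[1/D,D)$. Their coefficients are $P=\int_a^D(1+u)\kappa$ and $Q=\int_a^D\kappa$, and $f_{\mathcal L}=f$. Exchanging the order of integration gives
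$$M=\int_{1/D}^D(1+u)\kappa(u)\frac u{1+u}\,du=W.$$

Cut $[1/D,D]$ into $p$ equal intervals $E$, and let
$$w_E=\Big(\min_E\kappa\cdot\min_E(1+z)^{-2}\Big)^{1/3},\qquad W_p=\sum_Ew_E|E|.$$
Since $(\kappa(z)(1+z)^{-2})^{1/3}=1/(\sqrt z(1+z))$, we have $W_p\to W$ as $p\to\infty$.

If $|S|\le k$, the breakpoints of $f_S$ refine this partition into at most $k+p$ pieces. On a piece of length $\lambda$ inside $E$, the function $f_S$ is linear and at most $f$. Taylor expansion at the midpoint gives $\int(f-f_S)\ge\lambda^3\min_E\kappa/24$. The piece thus contributes at least $(w_E\lambda)^3/24$ to $\Gamma(\mathcal L)-\Gamma(S)$.

By convexity of the cube and Lemma 3(b), with $k=K_0(\delta)$,
$$\frac{W_p^3}{24(k+p)^2}\le\delta W .$$
Let $\delta\to0$, then $p\to\infty$, and then $D\to\infty$. This gives $\liminf_{\delta\to0}\sqrt\delta\,K_0(\delta)\ge\pi/\sqrt{24}$. ∎

## E Proof of Theorem 2

**Lower bound.** The tangent of $1/z$ at $a$ is $\ell_a(z)=2/a-z/a^2$, with $Q=1/a^2$ and $P=Q+2/a$. Let $\mathcal L$ consist of the $q$ tangents at $a=2^{-j}$, $0\le j<q$.

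On $[a/2,a]$ we have $\ell_a\ge1/a$ and $(1+z)^{-2}\ge1/4$. These intervals have disjoint interiors, so $\Gamma(\mathcal L)\ge q/8$. On the other hand, $\int_0^\infty(\ell_a)_+=2$, so $\Gamma(S)\le2|S|$. Finally, $Z\le f_{\mathcal L}(0)=2^q$. Inequality (1) therefore implies
$$2(1+\delta)k\ge q/8-\varepsilon2^q.\tag{7}$$
Take $q=n-1$ and $\varepsilon=0$.

**Upper bound.** Write a strategy on $w$ shops as $\mu=\sum_{i=1}^w\mu_i$, with one part per shop, and let $|\mu_i|$ denote mass. For $\Lambda\ge1$, consider the polytope of vectors $\lambda\in[0,\Lambda]^w$ satisfying
$$\sum_i\lambda_i|\mu_i|=1,\qquad\sum_i\lambda_iC_{\mu_i}(y)=C_\mu(y),\qquad\sum_i\lambda_i=w.$$
It contains $(1,\dots,1)$. At a vertex, at most three coordinates lie strictly between $0$ and $\Lambda$, and at most $w/\Lambda$ equal $\Lambda$. The strategy $\mu'=\sum_i\lambda_i\mu_i$ then satisfies
$$\text{width}(\mu')\le w/\Lambda+3,\qquad C_{\mu'}(y)=C_\mu(y),\qquad C_{\mu'}\le\Lambda C_\mu.\tag{8}$$
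Apply this to each prediction $y$, with $\Lambda=n/(k-3)$. ∎

## F Proof of Theorem 3

We first extend Lemma 2 so that it protects the cost at prescribed times.

**Lemma 4.** *Let $0<\varepsilon\le\delta\le1$, let $\mu$ be a $\beta$-competitive strategy, and let $0<y_1<\dots<y_m$. There is a $(1+\delta)\beta$-competitive strategy $\mu'$ of width at most $mN(\varepsilon,\delta)+N(\delta,\delta)+2m$ such that $C_{\mu'}(y_j)\le(1+\varepsilon)C_\mu(y_j)$ for all $j$.*

*Proof.* Put $R=\beta r_{\min}$, $y_0=0$ and $y_{m+1}=\infty$. Let $\nu_j$ be the part of $\mu$ with buying times in $[y_j,y_{j+1})$, with those times reduced by $y_j$. Let $\rho_j$ be its rate and $T_j=C_{\nu_j}(\infty)$. Then
$$C_\mu(x)=\sum_{i=0}^m\Big(\rho_i\min\{x,y_i\}+C_{\nu_i}\big((x-y_i)_+\big)\Big).\tag{9}$$
Define
$$\sigma_j=\sum_{i>j}\rho_i,\qquad R_j=R-\sigma_j,\qquad a_j=Ry_j-C_\mu(y_j).$$
We have $a_j\ge0$, and $R_j>0$ by Lemma 1(a). For $0\le x\le y_{j+1}-y_j$, equation (9) gives $C_\mu(y_j+x)=C_\mu(y_j)+\sigma_jx+C_{\nu_j}(x)$. Hence
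$$C_{\nu_j}(x)\le a_j+R_jx.$$
This also holds for larger $x$, because $C_{\nu_j}$ equals $T_j$ from $y_{j+1}-y_j$ onwards.

Split $\nu_j$ into an early and a late part, dividing an atom if necessary. The early part consists of the earliest plans, with total buying price $\min\{a_j,\int b_i\,d\nu_j\}$.

If the late part is nonzero, let $\tau$ be a time separating the two parts. For $x>\tau$ the early part costs at least $a_j$, so the late part costs at most $R_jx$. By monotonicity this bound holds at $\tau$. It then holds on $[0,\tau]$, where the cost of the late part is linear. Compress the late part by Lemma 2 with accuracy $(\varepsilon_j,\delta)$, where $\varepsilon_j=\varepsilon$ for $j<m$ and $\varepsilon_m=\delta$.

If the early part is nonzero, its mean price vector $(r,b)$ lies in the convex hull of the shops. Decrease the second coordinate until it reaches the boundary of the hull. This gives a mixture of at most two shops with the same mass and rate and no larger total buying price. Let this mixture buy at time $0$. There is no early part for $j=0$, since $a_0=0$.

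The resulting measure $\nu_j'$ has the mass and rate of $\nu_j$, and
$$C_{\nu_j'}(x)\le\min\{a_j+(1+\delta)R_jx,\ (1+\varepsilon_j)T_j\}.$$
Add $y_j$ to its buying times and sum over $j$ to obtain $\mu'$. This strategy has the stated width, and (9) holds for it with $\nu_i'$ in place of $\nu_i$. For $0\le x\le y_{j+1}-y_j$, it follows that
$$C_{\mu'}(y_j+x)\le(1+\varepsilon)C_\mu(y_j)+\sigma_jx+C_{\nu_j'}(x).$$
At $x=0$ this is the required bound at $y_j$. In general, the right side is at most
$$(1+\delta)\big(C_\mu(y_j)+a_j+Rx\big)=(1+\delta)R(y_j+x).$$
Finally, $C_{\mu'}(\infty)\le(1+\delta)C_\mu(\infty)\le(1+\delta)\beta b_{\min}$. So $\mu'$ is $(1+\delta)\beta$-competitive. ∎

**Upper bounds.** For $\varepsilon\le\delta\le1$, applying Lemma 4 with $m=1$ to each prediction gives
$$K(\varepsilon,\delta)\le N(\varepsilon,\delta)+N(\delta,\delta)+2.$$
This proves the upper bounds on both the order of growth and the leading constant. For $\varepsilon>\delta$, use $K(\varepsilon,\delta)\le K(\delta,\delta)$. For $\delta\ge1$, first reduce the width to $K(\varepsilon,1)=O(\log(2/\varepsilon))$, and then apply (8) with $\Lambda=(1+\delta)/2$.

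**Lower bound for small $\delta$.** A $\beta$-competitive strategy that ignores the prediction is $\beta$-consistent and $\beta$-robust. Hence $K(\varepsilon,\delta)\ge K_0(\delta)$, and Theorem 1 settles the case $\varepsilon>\delta$.

Suppose $\varepsilon\le\delta$. Put $k=K(\varepsilon,\delta)$ and $L=\ln(2+\delta/\varepsilon)>1$. Fix $\theta\in(0,1]$, and let $\mathcal L$ consist of the tangents $\ell_a$ for $a\in[\theta e^{-L},\theta]$. On this interval $f_{\mathcal L}(z)=1/z$. Moreover,
$$\Gamma(\mathcal L)\le\int_0^\infty f_{\mathcal L}=L+2,\qquad\varepsilon Z\le\frac{2\varepsilon e^L}{\theta}\le\frac{6\delta}{\theta}.$$
By (1),
$$\inf_{|S|\le k}\big(\Gamma(\mathcal L)-\Gamma(S)\big)\le\delta\,(L+2+6/\theta).\tag{10}$$

For $|S|\le k$, the function $f_S$ has at most $k+1$ linear pieces in $[\theta e^{-L},\theta]$. On a piece $[u,ue^\lambda]$, its value at the midpoint is at most that of $1/z$. Its integral over the piece is thus at most $2\tanh(\lambda/2)$, and
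$$\int_u^{ue^\lambda}\Big(\frac1z-f_S\Big)dz\ge\chi(\lambda):=\lambda-2\tanh(\lambda/2).$$
We have $\chi(0)=0$ and $\chi'(\lambda)=\tanh^2(\lambda/2)$, so $\chi$ is convex on $[0,\infty)$. The values of $\lambda$ over all pieces sum to $L$. With $\bar\lambda=L/(k+1)$, Jensen's inequality gives
$$\Gamma(\mathcal L)-\Gamma(S)\ge\frac{(k+1)\chi(\bar\lambda)}{(1+\theta)^2}.$$
Combining this with (10),
$$\frac{\chi(\bar\lambda)}{\bar\lambda}\le(1+\theta)^2\,\delta\,\Big(1+\frac{2+6/\theta}L\Big).\tag{11}$$

The function $\chi(\lambda)/\lambda$ is increasing and is asymptotic to $\lambda^2/12$ at zero. With $\theta=1$, the right side of (11) is at most $36\delta$. So there is an absolute constant $\delta_0\in(0,1)$ such that $\bar\lambda=O(\sqrt\delta)$ whenever $\delta\le\delta_0$. This means $k=\Omega(L/\sqrt\delta)$.

If $\delta\to0$ and $L\to\infty$, then (11) gives $\limsup\bar\lambda^2/(12\delta)\le(1+\theta)^2$ for every fixed $\theta$. Letting $\theta\to0$ proves $k\ge(1-o(1))\ln(\delta/\varepsilon)/\sqrt{12\delta}$.

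**Lower bound for $\delta\ge\delta_0$.** Let $q=\lfloor\log_2(1/\varepsilon)\rfloor$. If $q\ge16$, then (7) gives $K(\varepsilon,\delta)\ge q/(32(1+\delta))$. Together with $K\ge1$, this yields
$$K(\varepsilon,\delta)=\Omega\big(1+\delta^{-1}\log(1/\varepsilon)\big).$$
This is the claimed order both for $\delta_0\le\delta\le1$ and for $\delta\ge1$. ∎

## G Proof of Theorem 4

Under the first requirement, a single-prediction algorithm becomes an $m$-prediction algorithm by reading only $y_1$. An $m$-prediction algorithm becomes a single-prediction algorithm by receiving $(y,\dots,y)$. Both conversions preserve consistency, robustness and the bound on width. The required width is therefore $K(\varepsilon,\delta)$.

Under the second requirement, apply Lemma 4 to the distinct entries of each prediction vector, with accuracy $(\min\{\varepsilon,\delta\},\delta)$. This gives the upper bound. For the lower bound, start from a $\beta$-competitive strategy that ignores the predictions. Every strategy used by a $(1+\delta)\beta$-robust replacement is $(1+\delta)\beta$-competitive, so width $K_0(\delta)$ is necessary. ∎
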